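# Sparse Solutions under $\delta_{2k}<1$ from a Bounded Number of Gaussian Signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Phi$ have unit columns and restricted isometry constant $\delta_{2k}<1$. We show that an absolute constant number of jointly $k$-sparse signals with independent Gaussian coefficients can be recovered exactly from noiseless measurements, with probability at least $1/2$. The algorithm is randomized and uses a number of real arithmetic operations polynomial in the size of $\Phi$ and in $\log(1/(1-\delta_{2k}))$. The support and the variances of the rows are arbitrary and unknown. The number of signals does not depend on the dimensions, the sparsity or $\delta_{2k}$.

## 1 Introduction

The central problem of compressed sensing is to solve
$$\min\{\|\mathbf x\|_0:\ \Phi\mathbf x=\mathbf b\},\tag{1}$$
where $\Phi$ is an $m\times n$ matrix with columns $\phi_1,\dots,\phi_n$ and $\|\mathbf x\|_0$ counts the nonzero entries of $\mathbf x$. We write $\|\cdot\|$ for the Euclidean and spectral norms and assume $n\ge 2k$.

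**Definition 1** *The restricted isometry constant $\delta_k$ is the least $\delta$ such that $(1-\delta)\|\mathbf x\|^2\le\|\Phi\mathbf x\|^2\le(1+\delta)\|\mathbf x\|^2$ whenever $\|\mathbf x\|_0\le k$.*

A $k$-sparse solution of (1) is unique when $\delta_{2k}<1$. It is found by $\ell_1$ minimization when $\delta_{2k}<1/\sqrt2$ [1], and this constant is sharp [6]. Lai and Liu [16] showed that $\delta_{2k}<1/2$ suffices for $\ell_q$ minimization with small $q$, and Sun [19] reached the whole range $\delta_{2k}<1$. Lai and Liu point out that such a gain presumes that the $\ell_q$ minimizer can be computed. In general this is NP-hard [12]. We ask whether the whole range can be reached by an efficient algorithm.

We study this question for multiple measurement vectors, a setting proposed in [16, Remark 4.2]. The data are $B=\Phi X$, where $X\in\mathbb R^{n\times r}$ has at most $k$ nonzero rows. Additional columns do not help in the worst case, because they may all be equal. We therefore use the standard model of [14] and [8].

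**Definition 2** *$X$ is a $k$-sparse Gaussian ensemble if its rows vanish outside a fixed set $T$ with $|T|\le k$, and its $i$th row is $\lambda_i\xi_i^T$ for $i\in T$. Here the $\lambda_i>0$ are arbitrary fixed numbers and the $\xi_i$ are independent standard Gaussian vectors in $\mathbb R^r$.*

The following is a consequence of [8, Theorem 4.4].

**Theorem 1 (Eldar and Rauhut)** *If $\delta_{k+1}\le\delta<1/2$, then minimizing the sum of the row norms recovers a $k$-sparse Gaussian ensemble with probability at least $1-ne^{-c(\delta)r}$, where $c(\delta)>0$.*

This bound needs $r$ of order $\log n$. At the other extreme, the MUSIC algorithm needs only linear independence of the columns, but it requires $r\ge k$ (see [5]). The guarantees for its extensions in [17] improve with the ratio $r/k$. The results of [15] concern the optimizer of a nonconvex likelihood. Chandrasekaran, Meka and Stavropoulos [2] obtain prediction bounds for arbitrary matrices, but with a random support.

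Our main result has no factor $n$ in the probability and needs no margin in the restricted isometry constant. An operation means an exact real arithmetic operation, a comparison, a square root, or a draw of a uniform random number.

**Theorem 2** *There are an absolute constant $r_0$ and a randomized algorithm with the following property. Suppose that $\Phi$ has unit columns and $\delta_{2k}<1$, and that $X$ is a $k$-sparse Gaussian ensemble. Given $\Phi$, $k$ and $B=\Phi X$, the algorithm returns $X$ with probability at least $1-2^{-\lfloor r/r_0\rfloor}$. The number of operations is polynomial in $m,n,r$ and $\log(1/(1-\delta_{2k}))$.*

Theorem 2 is the case $U=2$ of the next result.

**Theorem 3** *Suppose that $\Phi$ has unit columns and that, for some $\omega>0$,*
$$\omega\|\mathbf x\|^2\le\|\Phi\mathbf x\|^2\le U\|\mathbf x\|^2\qquad\text{whenever }\|\mathbf x\|_0\le2k.\tag{2}$$
*For a suitable absolute constant $C$, let*
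$$r_0=\Big\lceil\min\Big\{e^{CU},\ C\sqrt{(n/k)\log(n/k)}\Big\}\Big\rceil.$$
*Given $\Phi,k,U$ and $\Phi X$, a randomized algorithm recovers a $k$-sparse Gaussian ensemble $X$ with probability at least $1-2^{-\lfloor r/r_0\rfloor}$. The number of operations is polynomial in $m,n,r$ and $\log(1/\omega)$.*

Thus the lower constant $\omega$ affects only the running time.

The difficulty is that a bounded number of signals must be reused in an unbounded number of adaptive steps. These steps could lead to a residual in which the true columns cancel, and (2) gives no uniform protection against this. Our algorithm consults the data only through random draws whose probabilities vary slowly with the data. To cancel a row, it would first have to learn that row. We show that it selects the row before it learns much about it.

Several ingredients are borrowed. The change of metric is a variant of Forster's transform [11]. The reweighting is in the spirit of Clarkson [3] and of sparse Bayesian learning [20], and random selection of columns appears in [18]. The information bound follows the proof of the van Trees inequality [13]. Randomizing in order to reuse a sample is an idea from adaptive data analysis [7], and accounting separately for each data point appears in [9].

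Two geometric lemmas are proved in §2. The algorithm and the proof of Theorem 3 are in §3, and §4 contains some remarks.

## 2 Preliminary Results

From now on $\Phi$ has unit columns and satisfies (2), so that $\omega\le1\le U$. The letter $C$ denotes absolute constants. The first lemma bounds the number of columns on which a quadratic form of high effective rank can be large.

**Lemma 1** *There is an integer $L$, depending only on $U$, with $2U\le L\le e^{CU}$ and the following property. If $t>0$, $W\succeq0$, $\operatorname{tr}W\le t$ and $\|W\|\le t/L$, then at most $Lk$ indices $j$ satisfy $\phi_j^TW\phi_j\ge t/(200k)$.*

**Proof.** Let $p_0=\mathbb P(Z^2>200U)$ for a standard normal $Z$. Take an integer $L$ with $4/p_0\le L\le e^{CU}$. Markov's inequality gives $L\ge2U$.

Let $y$ be a centered Gaussian vector with covariance $W$. The variance of $\|y\|^2$ is $2\operatorname{tr}W^2\le2t^2/L$. Hence $\|y\|^2\le2t$ except with probability $2/L\le p_0/2$. For each index counted in the lemma, the event
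$$\|y\|^2\le2t\quad\text{and}\quad\langle\phi_j,y\rangle^2>Ut/k$$
therefore has probability at least $p_0/2$. By (2), fewer than $2k$ of these events can occur together. So there are at most $4k/p_0$ such indices. ■

The two bounds in Theorem 3 come from two choices of parameters:

- **(A)** $L$ is as in Lemma 1 and $K=160L^4$.
- **(B)** $L=1$ and $K=2\lceil2n/k\rceil$.

We assume $k\ge\max\{L,4\}$ until the proof of Theorem 3. Put $M=3kK/2$. A *state* is a vector $\nu\in\{0,\dots,K-1\}^n$ with $\sum_j\nu_j\le M$. We say that column $j$ holds $\nu_j$ tokens, and we put $S=\{j:\nu_j=K-1\}$. The next lemma attaches a metric to each state.

**Lemma 2** *From $\Phi$ and a state $\nu$ one can deterministically compute a set $F\supset S$ and a symmetric matrix $0\preceq P\preceq I$ with the following properties. Write*
$$a_j=\phi_j^TP\phi_j,\qquad c_j=\frac{\nu_j+\mathbf 1_{j\in F}}K.$$

*(i) We have $|S|<2k$, and the kernel of $P$ is the span of $\{\phi_j:j\in S\}$. In particular $a_j>0$ exactly when $j\notin S$.*

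*(ii) We have $a_j\ge1/2$ for $j\notin F$. In case (B), $F=\{1,\dots,n\}$.*

*(iii) The unit vectors $u_j=P^{1/2}\phi_j/\sqrt{a_j}$, $j\notin S$, satisfy $\sum_{j\notin S}c_ju_ju_j^T\preceq1.1\,I$.*

*The number of operations is polynomial in $m,n,K$ and $\log(1/\omega)$.*

**Proof.** Since $K\ge8$, we have $|S|\le M/(K-1)<2k$. Let $\Pi$ be the orthogonal projector onto the orthogonal complement of the columns in $S$, and let $\psi_j=\Pi\phi_j$. For weights $\gamma_j\ge0$ put
$$\Gamma=\sum_{j\notin S}\gamma_j\psi_j\psi_j^T,\qquad P=\Pi(I+\Gamma)^{-1}\Pi.$$
Then (i) holds, and
$$\sum_{j\notin S}\gamma_ja_ju_ju_j^T=\Pi-P,\qquad\gamma_ja_j=\frac{\gamma_jb_j}{1+\gamma_jb_j},\tag{3}$$
where $b_j=\psi_j^T(I+\Gamma-\gamma_j\psi_j\psi_j^T)^{-1}\psi_j\in(0,1]$.

Start with $\gamma=0$. Take $F=S$ in case (A) and $F=\{1,\dots,n\}$ in case (B). Apply the following moves, in a fixed order of priority, for as long as possible.

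- If $j\notin F$ and $a_j<1/2$, add $j$ to $F$.
- If $j\notin S$ and $\gamma_ja_j<c_j/1.1$, raise $\gamma_j$ until $\gamma_ja_j=c_j$. This is possible because $c_j\le1-1/K$.

At termination (ii) holds, and (iii) follows from (3). It remains to count the moves.

During the process $P$ decreases and each $c_j$ increases, so $\gamma_ja_j\le c_j$ throughout. As long as $|F|\le kK/4$, (3) gives
$$\operatorname{tr}(I-P)=|S|+\sum_{j\notin S}\gamma_ja_j\le\frac{M+|F|}K\le\frac{7k}4\le2k-1.\tag{4}$$
The bound on $|F|$ holds initially, and it always holds in case (B). In case (A), apply Lemma 1 with $W=I-P$ and $t=2k$. At most $Lk\le kK/4$ indices have $a_j<1/2$. These include all members of $F$ and any index about to be added. Hence the bound persists, and so does (4).

Now order the weights so that $\gamma_{(1)}\ge\gamma_{(2)}\ge\cdots$, and put $s=2k-|S|$. By (2), any $s$ of the vectors $\psi_j$, $j\notin S$, have Gram matrix at least $\omega I$. So $\Gamma$ has $s$ eigenvalues at least $\omega\gamma_{(s)}$. Since $\operatorname{tr}(\Pi-P)\le s-1$ by (4), we get $\gamma_{(s)}\le2k/\omega$.

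For $t<s$, let $y$ be the unit vector along the component of $\psi_{(t)}$ orthogonal to $\psi_{(1)},\dots,\psi_{(t-1)}$. Then $\langle y,\psi_{(t)}\rangle^2\ge\omega$, and the Cauchy–Schwarz inequality gives $b_{(t)}\ge\omega/(1+n\gamma_{(t+1)})$. Also $\gamma_jb_j\le K$ by (3). Therefore
$$\gamma_{(t)}\le K(1+n\gamma_{(t+1)})/\omega,$$
and all weights are at most $(2Kn/\omega)^{2k}$.

The first raise of a weight makes it at least $1/K$, and each later raise multiplies it by at least $1.1$. Thus there are $O(nk\log(Kn/\omega))$ moves. ■

## 3 Main Results and Proofs

We first describe the algorithm. In a state $\nu$, with the notation of Lemma 2, put
$$Y=P^{1/2}B,\qquad v=\|Y\|_F^2,\qquad\theta=\sqrt{\frac v{100k}}.$$
Let $z_j=Y^Tu_j\in\mathbb R^r$ for $j\notin S$, and let $z_j=0$ for $j\in S$. For $j\notin F$ and $v>0$, define $\rho_j\ge0$ by
$$\rho_j^2=z_j^T\Big(I+\frac LvY^TY\Big)^{-1}z_j=\min_{f\in\mathbb R^m}\Big\{\|z_j-Y^Tf\|^2+\frac vL\|f\|^2\Big\}.\tag{5}$$
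Set $\rho_j=0$ if $v=0$. The *rates* are
$$w_0=v,\qquad w_j=c_j\|z_j\|^2+\frac{8L}K(\rho_j-\theta)_+^2\quad(1\le j\le n),\tag{6}$$
where the second term is present only for $j\notin F$. The rates can be computed from $P$ without forming $P^{1/2}$. Finally, let $\ell=\lceil K(1+\log K)\rceil$ and $N=100k\ell$.

**Algorithm.** Start with $\nu=0$. Whenever $v=0$, stop and return $S$. Otherwise make the following step, and report failure if $N$ steps do not suffice.

1. Draw $j\in\{0,\dots,n\}$ with probability proportional to $w_j$.
2. If $j\ge1$, give column $j$ one token.
3. If there are now $M+1$ tokens, remove one of them uniformly at random.

Since $w_j=0$ for $j\in S$, each step produces a state.

If $T\subset S$, then $v=0$. If some $i\in T$ lies outside $S$, then $P\phi_i\ne0$, and so $v>0$ almost surely. There are finitely many states. Hence, almost surely, **the algorithm stops exactly when $T\subset S$**. In the analysis we use this form of the stopping rule, which does not involve the $\xi_i$.

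For $i\in T$ put $\sigma_i=\lambda_i\sqrt{a_i}$. Then $Y=\sum_{i\in T\setminus S}\sigma_iu_i\xi_i^T$, and so
$$v=\sum_{i\in T}\sigma_i\langle\xi_i,z_i\rangle.\tag{7}$$

We begin with three properties of the rates.

**Lemma 3** *Fix a state and put $g_j=Kw_j/(\nu_j+1)$ for $j\ge1$.*

*(a) We have $\sum_{j\ge1}w_j\le1.2\,v$.*

*(b) Each $z_j$ can be written as $z_j'+Y^Tf_j$ with $\|z_j'\|^2\le g_j+v/(25k)$ and $\|f_j\|^2\le L/k$.*

*(c) Fix $i\in T$ and all rows other than $\xi_i$. Each $\sqrt{w_j}$ is a Lipschitz function of $\xi_i$, and $\sum_{j\ge0}\|\nabla\sqrt{w_j}\|^2\le3\sigma_i^2$ almost everywhere.*

**Proof.** All rates vanish where $v=0$, so we consider points with $v>0$. Let $J=\{j\notin F:\rho_j>\theta\}$. This set is empty in case (B).

In case (A) we have $\rho_j^2=u_j^TWu_j$, where $W=Y(I+LY^TY/v)^{-1}Y^T$ satisfies $\operatorname{tr}W\le v$ and $\|W\|\le v/L$. For $j\in J$, Lemma 2(ii) gives $a_j\rho_j^2\ge v/(200k)$. Lemma 1, applied to $P^{1/2}WP^{1/2}$, shows that $|J|\le Lk$. Split $J$ into at most $L$ sets of size at most $2k$. By (2), $a_j\ge1/2$ and $2U\le L$, we obtain
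$$\sum_{j\in J}u_ju_j^T\preceq L^2I,\qquad\sum_{j\in J}\rho_j^2\le\sum_{j\in J}\|z_j\|^2\le L^2v.\tag{8}$$

(a) The first terms in (6) sum to at most $1.1v$ by Lemma 2(iii). The second terms occur only in case (A), where they sum to at most $8L^3v/K\le0.1v$.

(b) If $j\in F$, then $g_j=\|z_j\|^2$. If $j\notin F$ and $\rho_j\ge2\theta$, then
$$8L(\rho_j-\theta)^2\ge(1+L)\rho_j^2\ge\|z_j\|^2,$$
so $g_j\ge\|z_j\|^2$. In both cases take $f_j=0$. In the remaining case $\rho_j^2<v/(25k)$, and we take for $f_j$ the minimizer in (5).

(c) If $i\in S$, nothing depends on $\xi_i$. Otherwise $\sqrt v$ is $\sigma_i$-Lipschitz and $\|z_j\|$ is $\sigma_i|\langle u_j,u_i\rangle|$-Lipschitz.

For fixed $f$, the square root of the expression in braces in (5) has Lipschitz constant at most $\sigma_i(|\langle u_j,u_i\rangle|+2\|f\|)$. The minimizer $f_j^*$ satisfies $\|f_j^*\|^2\le L\rho_j^2/v\le1$. Hence $\rho_j$ is Lipschitz, and
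$$\|\nabla\rho_j\|\le\sigma_i\big(|\langle u_j,u_i\rangle|+2\|f_j^*\|\big)$$
wherever it is differentiable. A nonnegative Lipschitz function has zero gradient almost everywhere on its zero set. So (8) gives, almost everywhere,
$$\sum_{j\notin F}\|\nabla(\rho_j-\theta)_+\|^2\le3\sigma_i^2\sum_{j\in J}\Big(\langle u_j,u_i\rangle^2+4\|f_j^*\|^2+\frac1{100k}\Big)\le18L^3\sigma_i^2.$$
Now $\sqrt{w_j}$ is the Euclidean norm of the square roots of the two terms in (6). Therefore $w_0$ contributes at most $\sigma_i^2$ to the sum in (c), and the first terms contribute at most $1.1\sigma_i^2$. The second terms, which occur only in case (A), contribute at most $144L^4\sigma_i^2/K=0.9\sigma_i^2$. ■

For the analysis we run the algorithm in continuous time. Given $X$, each step is preceded by an exponential waiting time of rate $w=\sum_{j\ge0}w_j$. The state and the step count then form a finite Markov chain. Let $\zeta$ be the time at which the algorithm ends, and put
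$$Q=\int_0^\zeta v\,dt.$$
After any stopping time $\tau\le\zeta$, the conditional expectation of $\int_\tau^\zeta w\,dt$ equals the expected number of remaining steps. In particular it is at most $N$.

**Lemma 4** *Let $i\in T$ and $H=500L\ell$. Then*
$$\mathbb E\int_0^\zeta g_i\,dt\le\ell+\frac{0.8}k\,\mathbb EQ.\tag{9}$$
*Moreover, given $X$ and the history up to any stopping time $\tau\le\zeta$, the conditional expectation of $\int_\tau^\zeta\|z_i\|^2dt$ is at most $H$.*

**Proof.** Consider the potential $K(1+\frac12+\cdots+\frac1{\nu_i})$, which lies in $[0,\ell]$. New tokens increase it at expected rate $Kw_i/(\nu_i+1)=g_i$.

A removal hits column $i$ with probability $\nu_i/(M+1)$, and then lowers the potential by $K/\nu_i$. By Lemma 3(a), removals lower it at expected rate at most $1.2vK/M=0.8v/k$. So, conditionally on $X$ and the history up to $\tau$,
$$\mathbb E\int_\tau^\zeta g_i\,dt\le\ell+\frac{0.8}k\,\mathbb E\int_\tau^\zeta v\,dt.$$
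Taking $\tau=0$ gives (9).

Lemma 3(b) gives $\|z_i\|^2\le2g_i+3Lv/k$. Since $v\le w$, the conditional expectation in the second assertion is at most $2\ell+(1.6+3L)N/k\le H$. ■

We next compare the two sides of (7) with these estimates. In Lemmas 5 and 6 we fix $i\in T$, condition on all other rows, and write $\xi=\xi_i$. Define the *exposure* of row $i$ by
$$A_i(t)=\int_0^t\sigma_i^2\,ds,\qquad A=A_i(\zeta).$$
Let $\tau_\alpha=\inf\{t:A_i(t)>\alpha\}$ if $A>\alpha$, and let $\tau_\alpha=\zeta$ otherwise. If $A>\alpha$, let $y_\alpha$ be the value of $z_i/\sigma_i$ at time $\tau_\alpha$. Put
$$p(\alpha)=\mathbb P(A>\alpha),\qquad h(\alpha)=\mathbb E\big[\mathbf 1_{A>\alpha}\|y_\alpha\|^2\big].$$
The substitution $d\alpha=\sigma_i^2dt$ and Lemma 4 give
$$\int_\alpha^\infty h\le Hp(\alpha)\qquad(\alpha\ge0).\tag{10}$$

**Lemma 5** *For almost every $\alpha>0$ there is a random vector $D_\alpha$ such that*
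$$\mathbb E[D_\alpha\mid\xi]=0,\qquad\mathbb E\|D_\alpha\|^2\le12\int_0^\alpha p,$$
*and*
$$r\,p(\alpha)=\mathbb E\big[\mathbf 1_{A>\alpha}\langle y_\alpha,\xi-D_\alpha\rangle\big].\tag{11}$$

**Proof.** Let $j_1,j_2,\dots$ be the indices drawn, at times $t_1<t_2<\cdots$. Define
$$D_\alpha=\sum_{t_l\le\tau_\alpha}\nabla\log w_{j_l}-\int_0^{\tau_\alpha}\nabla w\,dt.$$
Gradients are taken in $\xi$ with the state fixed, and $w_{j_l}$ refers to the state just before $t_l$.

For almost every $\xi$, all rates in all states are differentiable, and $\nabla w_j=0$ whenever $w_j=0$. Given such a $\xi$, the vector $D_\alpha$ is a stopped compensated sum of jumps. It therefore has mean zero, and Lemma 3(c) gives
$$\mathbb E\|D_\alpha\|^2=\mathbb E\int_0^{\tau_\alpha}\sum_{j:\,w_j>0}\frac{\|\nabla w_j\|^2}{w_j}\,dt\le12\,\mathbb E\min\{A,\alpha\}=12\int_0^\alpha p.$$

On the event $A>\alpha$, consider the history up to $\tau_\alpha$: the times, the indices drawn and the removals. The history alone determines the states, the values of $\sigma_i$ and the time $\tau_\alpha$. Thus the set of histories that reach exposure $\alpha$ does not depend on $\xi$. With respect to Lebesgue and counting measures, the joint density of $\xi$ and such a history is
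$$f(\xi)=c\,e^{-\|\xi\|^2/2}\prod_{t_l\le\tau_\alpha}w_{j_l}\ \exp\Big(-\int_0^{\tau_\alpha}w\,dt\Big),$$
where $c$ depends only on the history.

By Lemma 3(c), $f$ is locally Lipschitz, and $f$ and $\nabla f$ are bounded by a polynomial times a Gaussian. Also $\nabla f=-(\xi-D_\alpha)f$ almost everywhere. For a fixed history we have $y_\alpha=\xi+d$, where $d$ does not depend on $\xi$. Integration by parts in $\mathbb R^r$ gives
$$r\int f\,d\xi=\int\langle\xi+d,\xi-D_\alpha\rangle f\,d\xi.$$
Integrating over histories yields (11). The integral converges absolutely whenever $h(\alpha)<\infty$, which holds for almost every $\alpha$ by (10). ■

The next lemma is the key estimate. It says that, on average, row $i$ contributes to (7) as if there were no cancellation.

**Lemma 6** *Let $0<\varepsilon<1$ and $r\ge C\varepsilon^{-14}\sqrt H$, where $C$ is a sufficiently large absolute constant. There is a number $0<\alpha_*\le\varepsilon H$, depending only on $\varepsilon,H,r$, such that*
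$$\mathbb E\int_0^\zeta\mathbf 1_{A_i(t)\ge\alpha_*}\,\sigma_i\|\xi\|\|z_i\|\,dt\le\varepsilon H\tag{12}$$
*and*
$$\mathbb E\big[\|\xi\|^2\min\{A,\alpha_*\}\big]\le\mathbb E\int_0^\zeta\mathbf 1_{A_i(t)<\alpha_*}\,\sigma_i\langle\xi,z_i\rangle\,dt+\varepsilon H.\tag{13}$$

**Proof.** Put $G(\alpha)=r+12\int_0^\alpha p$. Then $\mathbb E\|\xi-D_\alpha\|^2\le G(\alpha)$, and (11) gives, almost everywhere,
$$r^2p(\alpha)^2\le h(\alpha)G(\alpha).\tag{14}$$
Let $\kappa=4H/r^2$. By the assumption on $r$ we have $1+12\kappa\le2^{1/9}$. For $l\ge0$ put
$$\alpha_l=2^l\kappa r,\qquad p_l=p(\alpha_l),\qquad G_l=G(\alpha_l).$$

Integrate (14) over $[\alpha_l,\alpha_{l+1}]$ and use (10). This gives $r^2\alpha_lp_{l+1}^2\le Hp_lG_{l+1}$, that is,
$$(\alpha_{l+1}p_{l+1})^2\le\kappa\,(\alpha_lp_l)\,G_{l+1}.$$
Since $\alpha_0p_0\le\kappa G_0$ and $G$ is increasing, induction shows that $\alpha_lp_l\le\kappa G_l$ for all $l$. It follows that
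$$G_{l+1}\le G_l+12\alpha_lp_l\le(1+12\kappa)G_l.$$
As $G_0\le(1+12\kappa)r$, we conclude that
$$p_l\le2^{-l}(1+12\kappa)^{l+1}\le2\cdot2^{-8l/9}.\tag{15}$$

Since $\mathbb E\|\xi\|^4\le3r^2$, we have $\mathbb E[\mathbf 1_{A>\alpha}\|\xi\|^2]\le2r\sqrt{p(\alpha)}$. By the Cauchy–Schwarz inequality, (10) and (15),
$$\int_{\alpha_l}^{\alpha_{l+1}}\mathbb E\big[\mathbf 1_{A>\alpha}\|\xi\|\|y_\alpha\|\big]\,d\alpha\le(Hp_l)^{1/2}\big(2r\alpha_l\sqrt{p_l}\big)^{1/2}\le5H\,2^{-l/6}.$$
Let $l_0$ be the least integer with $46\cdot2^{-l_0/6}\le\varepsilon$, and put $\alpha_*=\alpha_{l_0}$. Summing over $l\ge l_0$ proves (12). Note that
$$\alpha_*\le8(46/\varepsilon)^6H/r.\tag{16}$$

For (13), use $\mathbb E\big|\|\xi\|^2-r\big|\le\sqrt{2r}$ and Lemma 5 to obtain
$$\mathbb E\big[\mathbf 1_{A>\alpha}\|\xi\|^2\big]\le rp(\alpha)+\sqrt{2r}\le\mathbb E\big[\mathbf 1_{A>\alpha}\langle y_\alpha,\xi\rangle\big]+\sqrt{12\alpha h(\alpha)}+\sqrt{2r}.$$
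Integrate over $[0,\alpha_*]$. By (10), the last two terms contribute at most $\alpha_*(\sqrt{6H}+\sqrt{2r})$. By (16) and the assumption on $r$, this is at most $\varepsilon H$. This proves (13) and also $\alpha_*\le\varepsilon H$. ■

**Proof of Theorem 3.** In either case (A) or (B), put $\varepsilon=1/(43000L^2)$. Let $r_1$ be the least integer that is at least $\max\{L,4\}$ and satisfies the condition of Lemma 6. Then $r_1\le e^{CU}$ in case (A), and $r_1\le C\sqrt{(n/k)\log(n/k)}$ in case (B). We use the case with the smaller value, and first suppose that $r=r_1$.

If $k\le r$, the nonzero rows of $X$ are almost surely linearly independent. The range of $B$ is then the span of the columns in $T$. By (2), $T=\{j:\phi_j\in\operatorname{range}B\}$. This is the MUSIC algorithm [10].

Now let $k>r$ and run the algorithm above. Let $\chi_i(t)$ be the indicator of $A_i(t)<\alpha_*$, and put
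$$Q_*=\sum_{i\in T}\int_0^\zeta\chi_i\sigma_i\langle\xi_i,z_i\rangle\,dt.$$
By the Cauchy–Schwarz inequality and Lemma 4, $Q_*$ is integrable. From (7) and (12),
$$\mathbb EQ\le\mathbb EQ_*+\varepsilon kH<\infty.\tag{17}$$

Insert the decomposition of Lemma 3(b) into $Q_*$, and use $2\sigma_i\langle\xi_i,z_i'\rangle\le\sigma_i^2\|\xi_i\|^2+\|z_i'\|^2$. This gives
$$2Q_*\le\sum_{i\in T}\|\xi_i\|^2\min\{A_i(\zeta),\alpha_*\}+\sum_{i\in T}\int_0^\zeta g_i\,dt+0.04\,Q+2R,\tag{18}$$
where
$$R=\sqrt{L/k}\,\sum_{i\in T}\int_0^\zeta\chi_i\sigma_i\|Y\xi_i\|\,dt.$$

Let $\Xi$ be the matrix with rows $\xi_i^T$, $i\in T$. We have $\sum_i\|Y\xi_i\|^2\le\|\Xi\|^2v$ and $\sum_i\int\chi_i\sigma_i^2dt\le k\alpha_*$. Hence $R\le\|\Xi\|\sqrt{L\alpha_*Q}$. The standard bounds $\mathbb E\|\Xi\|\le\sqrt k+\sqrt r$ and $\operatorname{Var}\|\Xi\|\le1$ (see [4]) give $\mathbb E\|\Xi\|^2\le5k$. Therefore
$$2\,\mathbb ER\le2\sqrt{5kL\alpha_*\,\mathbb EQ}\le0.06\,\mathbb EQ+84L\varepsilon kH.$$

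Take expectations in (18). The first sum has expectation at most $\mathbb EQ_*+\varepsilon kH$ by (13). The second has expectation at most $k\ell+0.8\,\mathbb EQ$ by (9). Together with (17), this yields
$$\mathbb EQ\le k\ell+0.9\,\mathbb EQ+86L\varepsilon kH=2k\ell+0.9\,\mathbb EQ.$$
So $\mathbb EQ\le20k\ell$.

By Lemma 3(a), $w\le2.2v$. The expected number of steps is thus at most $44k\ell$. Since $N=100k\ell$, Markov's inequality shows that the algorithm fails with probability less than $1/2$.

For general $r$, divide the columns of $B$ into $\lfloor r/r_1\rfloor$ groups of size $r_1$, and treat the groups independently. With probability at least $1-2^{-\lfloor r/r_1\rfloor}$, one of them returns a set $S$. Almost surely $T\subset S$, and $|S|<2k$. The columns in $S$ are linearly independent, so $X$ is the unique solution of $\Phi X=B$ supported on $S$.

Each run uses Lemma 2 at most $N+1$ times. When the algorithm is run we have $L\le k$, so $K$ and $N$ are polynomial in $n$. This proves the bound on the number of operations. ■

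**Proof of Theorem 2.** Apply Theorem 3 with $U=2$ and $\omega=1-\delta_{2k}$. ■

## 4 Remarks

**Remark 4.1** Rescaling the columns of $\Phi$ only changes the unknown $\lambda_i$. If $\delta_{2k}\le\delta<1$ and the columns are not normalized, then the normalized matrix satisfies (2) with $U=2/(1-\delta)$. So $e^{C/(1-\delta)}$ signals suffice, again independently of $m,n$ and $k$.

**Remark 4.2** The second bound in Theorem 3 does not use $U$. When $n/k$ is bounded, a bounded number of Gaussian signals therefore suffices for every matrix in which any $2k$ columns are linearly independent. This includes such matrices with only $m=2k$ rows.

**Remark 4.3** The convex program of Theorem 1 cannot replace the algorithm in Theorem 2, however large $r$ is. Let $n>2k\ge4$ and $\mathbf h=(1,1,\eta,\dots,\eta)^T$ with $0<\eta<1$. Take a matrix whose rows form an orthonormal basis of $\mathbf h^\perp$. Its column norms $d_j$ exceed $1/\sqrt2$. After normalizing the columns we obtain a matrix $\Phi$ with $\|\Phi\|^2<2$, whose kernel is spanned by the vector $(d_jh_j)_j$. This vector has no zero entry, so $\delta_{2k}<1$.

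Let $1,2\in T$, and write $X_j$ for the rows of $X$. Subtracting $(d_jh_j/d_1)X_1$ from each row $X_j$ preserves $\Phi X$. It changes the sum of the row norms by at most
$$\|X_2-X_1\|-\|X_1\|-\|X_2\|+2n\eta\|X_1\|.$$
For each $r\ge2$, this is negative with probability tending to one as $\eta\to0$.

**Remark 4.4** The constant $r_0$ given by the proof is very large, and we have not tried to optimize it. The theorems concern exact data, exact real arithmetic and Gaussian coefficients. They make no claim about noisy measurements or about a single signal. We do not know the least number of signals for which Theorem 2 holds.
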